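# Canonical correlation coefficients of high-dimensional Gaussian vectors: optimal estimation at arbitrary rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$ be jointly Gaussian and observed $n$ times, with $p,q<n$ proportional to $n$. We ask how much the sample canonical correlations reveal about the population ones when the rank of $\Sigma_{xy}$ is unrestricted. To the limiting distribution of the squared population coefficients $r_i$ we attach an open set $\Omega\subset\mathbb C$. In the finite rank case it is the disc whose radius is the threshold of Bao, Hu, Pan and Zhou. Under a mild regularity condition, we find the local minimax exponent for estimating $\sum_i\varphi(r_i)$ from the sample coefficients, for every bounded $\varphi$. It is the lowest level of a harmonic measure on $\Omega$ above which $\varphi$ continues analytically. This gives sharp exponents for multiplicities, for the rank, and for the mutual information, also when $p+q>n$. We also obtain the exact minimax error for the largest coefficient in its subcritical range. The main step shows that the law of the sample coefficients depends almost analytically on a single $r_i$ throughout $\Omega$.

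*Keywords:* canonical correlation analysis, random matrices, minimax estimation, harmonic measure.

## 1. Introduction

Canonical correlation analysis (CCA), due to Hotelling [11], describes the dependence between $\mathbf x$ and $\mathbf y$ by the eigenvalues $r_1\ge\dots\ge r_q$ of $\Sigma_{yy}^{-1}\Sigma_{yx}\Sigma_{xx}^{-1}\Sigma_{xy}$. Their square roots are the canonical correlation coefficients. Given $n$ independent observations of $(\mathbf x',\mathbf y')'\sim N(0,\Sigma)$, one computes the sample versions $\lambda_1\ge\dots\ge\lambda_q$. These are the maximal invariant of the sample covariance matrix $S$ under separate changes of basis in $\mathbf x$ and $\mathbf y$. The classical tests and rank estimators of CCA are functions of them.

**Assumption 1.1 (On the dimensions).** We have $p\ge q$, $c_1:=p/n\to y_1$ and $c_2:=q/n\to y_2$, where $0<y_2\le y_1<1$.

We do not require $y_1+y_2<1$.

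### 1.1. The finite rank case

Wachter [22] found the limiting distribution of the $\lambda_i$ under independence. For $\Sigma_{xy}$ of fixed rank and $y_1+y_2<1$, Bao, Hu, Pan and Zhou [3] proved that $r_i$ creates an outlier exactly when it exceeds
$$r_c=\sqrt{\frac{y_1y_2}{(1-y_1)(1-y_2)}}.$$
The outlier converges to $((1-y_1)r_i+y_1)((1-y_2)r_i+y_2)/r_i$. They used this to estimate the number, the values and the multiplicities of the coefficients above $r_c$. They noted that no effective general method was known below the threshold.

Later work covers non-Gaussian data [16], the canonical variables and directions [6, 19], and the critical window [7]. Likelihood ratios and information-theoretic thresholds for rank one are studied in [13, 9].

For rank proportional to $n$, the limiting spectrum and the outliers are treated in [1, 12]. In the parallel problem for covariance matrices, Mestre [17] estimates separated clusters, Kong and Valiant [14] estimate the whole spectrum, and Dobriban [8] optimizes tests among linear spectral statistics. We know of no sharp lower bound for CCA that holds for all statistics of the $\lambda_i$ at a general population spectrum. The likelihood there is a hypergeometric function of two matrices of growing rank, and the alternatives are far from independence.

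### 1.2. Arbitrary rank case

Put $H_n=n^{-1}\sum_{i\le q}\delta_{r_i}$. Let $H$ be a measure of mass $y_2$ with support in $[0,1)$, and define
$$m_H(x)=\frac1{x-1}-\int\frac{r\,dH(r)}{x-r},\qquad 
\gamma_H(x)=\frac{(1-y_1+m_H(x))(1-y_2+m_H(x))}{x\,m_H(x)^2}.$$

**Proposition 1.2.** There is a unique injective holomorphic map $w_H:\mathbb C\setminus[0,1]\to\mathbb C\setminus[0,1]$ with $w_H(\infty)=\infty$ and $\gamma_H(w_H(z))=z$.

Let $\mathcal K$ be the complement of the range of $w_H$. It is compact and contains $[0,1]$. We call its interior $\Omega=\Omega_H$ the *blind region*. For $H=y_2\delta_0$, the function $\gamma_H$ is the outlier map of [3], and $\Omega=\{|x|<r_c\}$.

**Assumption 1.3 (On the population spectrum).** $\operatorname{supp}H\subset\Omega_H$.

By Lemma 4.3, this holds if $\int r(x-r)^{-2}dH(r)=\infty$ at every $x\in\operatorname{supp}H$ that is not an atom. In particular, it holds for every finite mixture of atoms and of densities bounded below on intervals.

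Throughout, a *statistic* or *estimator* is a measurable function of $(\lambda_1,\dots,\lambda_q)$.

**Theorem 1.4 (Analytic dependence).** Suppose Assumption 1.1 holds. Let $H$ have finite support in $[0,b]$, where $b<1$, and let $U$ be open with $\overline U\subset\Omega_H$. There are $\delta_0,C>0$ such that the following holds for large $n$.

Fix $q-1$ of the $r_i$ in $[0,b]$, with each atom $h$ of $H$ taken at least $(1-\delta_0)nH(\{h\})$ times. Let the remaining one equal $x$. For every statistic $T$ with $|T|\le1$ there is a holomorphic function $F$ on $U$ with
$$\sup_U|F|\le C,\qquad |\mathbb E_xT-F(x)|\le n^{-2}\quad\text{for }x\in U\cap[0,b].$$

Next let $E\subset[0,1)$ be the set of values allowed for the $r_i$. We assume that $E$ contains $\operatorname{supp}H$ and is a finite union of points and closed intervals. Let $E^*\ne\emptyset$ be the union of its nondegenerate intervals. Write $\mathcal P_n(\delta)$ for the set of $\Sigma$ with all $r_i\in E$ and with $H_n$ within $\delta$ of $H$ in the bounded Lipschitz metric. For bounded $\varphi:E\to\mathbb R$, set
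$$R_n(\varphi,\delta)=\inf_T\sup_{\Sigma\in\mathcal P_n(\delta)}\mathbb E\Big|T-\sum_{i=1}^q\varphi(r_i)\Big|.$$

Let $\omega(x)$ be the probability that planar Brownian motion started at $x\in\Omega$ hits $E^*$ before leaving $\Omega$. Put $\omega=0$ outside $\Omega$, and $W_\alpha=\{\omega>\alpha\}$. If $\varphi$ is real analytic on $E^*$, including its endpoints, define
$$\alpha(\varphi)=\inf\{\alpha\in(0,1]:\ \varphi|_{E\cap W_\alpha}\text{ extends holomorphically to }W_\alpha\}.$$
Otherwise put $\alpha(\varphi)=1$.

**Theorem 1.5 (Minimax exponents).** Under Assumptions 1.1 and 1.3, every bounded $\varphi$ satisfies
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{\log(1+R_n(\varphi,\delta))}{\log n}=\alpha(\varphi).$$

**Remark 1.6.** The theorem determines the exponent, but not logarithmic factors. Its lower bound covers every function of the sample coefficients. We make no claim about procedures that depend on the bases chosen for $\mathbf x$ and $\mathbf y$.

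**Remark 1.7.** Several ingredients have precedents.

- The estimator is a contour integral in the manner of Mestre [17], and $\Omega$ is an analogue of Biane's region [5].
- The duality between approximation and pairs of priors follows [15, 18]. The link between approximation and analytic continuation goes back to Walsh [23].
- Inequality (8.1) is a Bhattacharyya bound [4], and sums over simple cycles are used in [2, 14].

The new step uses invariance to turn derivatives along cycles of logarithmic length into an analytic continuation over all of $\Omega$.

### 1.3. Organization and notations

Section 2 gives applications, and Section 3 collects tools. Section 4 characterizes $\Omega$ through a determinant equation. Sections 5 and 6 prove Theorem 1.5, and Sections 7 and 8 prove Theorem 1.4. The Appendix proves Proposition 1.2 and Lemma 3.1.

A prime on a matrix denotes its transpose, $\circ$ is the entrywise product, and $e_1,e_2$ is the standard basis of $\mathbb C^2$. We write $\|f\|_A=\sup_A|f|$. For a $2\times2$ matrix $N$, the matrix $\Sigma\circ N$ multiplies each of the four blocks of $\Sigma$ by the corresponding entry of $N$. Constants $c,C$ do not depend on $n$.

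## 2. Applications

Assumptions 1.1 and 1.3 are in force. We use the fact, proved in Section 3, that each component of $W_\alpha$ meets $E^*$ and intersects $\mathbb R$ in an interval.

### 2.1. Application 1: Multiplicities and the number of coefficients

**Corollary 2.1.**

(i) If $r_0$ is an isolated point of $E$, the multiplicity $\#\{i:r_i=r_0\}$ has exponent $\omega(r_0)$.

(ii) If $a_-<a_+$ belong to $E$ and $(a_-,a_+)\cap E=\emptyset$, then $\#\{i:r_i\ge a_+\}$ has exponent $\min_{[a_-,a_+]}\omega$.

*Proof.* In (i), an extension of the indicator must vanish on $W_\alpha$. It therefore exists exactly when $r_0\notin W_\alpha$. In (ii), an extension must be constant on each component. It exists exactly when $[a_-,a_+]\not\subset W_\alpha$. ∎

Both exponents are less than one. Hence any fixed gap in the population spectrum allows proportions to be estimated at a polynomial rate, even when the sample spectrum shows no gap.

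For example, take $H=y_2\delta_0$ and $E=\{0\}\cup[a,b]$ with $a<r_c\le b$. The harmonic measure of a radial slit gives the exponent $\frac2\pi\arcsin\frac{r_c-a}{r_c+a}$ for $\operatorname{rank}\Sigma_{xy}$.

### 2.2. Application 2: Mutual information

The mutual information of $\mathbf x$ and $\mathbf y$ is $-\frac12\sum_i\log(1-r_i)$. Its sample version is infinite when $p+q>n$.

**Corollary 2.2.** For $E=[0,b]$, the mutual information has exponent $\omega(1)$. For every $H$, this exponent is zero if $y_1+y_2\le1$ and lies in $(0,1)$ if $y_1+y_2>1$.

*Proof.* If $1\notin W_\alpha$, then $W_\alpha$ misses $[1,\infty)$ and the logarithm extends. If $1\in W_\alpha$, it does not. By Lemma 4.3(iii), $1\in\Omega$ exactly when $y_1+y_2>1$, and the component containing $1$ then meets $E$. ∎

### 2.3. Application 3: The largest coefficient

Let $h=\max\operatorname{supp}H$ and $r_c(H)=\sup\{x:[h,x]\subset\Omega\}$. Thus $r_c(y_2\delta_0)=r_c$.

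**Theorem 2.3.** Let $E=[0,b]$ with $h<b\le r_c(H)$ and $b<1$. As $n\to\infty$ and then $\delta\downarrow0$,
$$\inf_T\sup_{\Sigma\in\mathcal P_n(\delta)}\mathbb E|T-r_1|\longrightarrow\frac{b-h}2 .$$

In this range, no estimator improves asymptotically on the midpoint of $[h,b]$. The proof is in Section 6.

## 3. Preliminaries

By invariance, we take $\Sigma$ in canonical form. It is then block diagonal, with $q$ blocks of size two having correlations $\sqrt{r_i}$, and $p-q$ blocks of size one. We call these blocks *nodes*.

**Potential theory** (see [20]). For a bounded open set $U$, let $\omega_U$ be defined like $\omega$, with $U$ in place of $\Omega$. It is continuous and superharmonic on $U$. The two-constants theorem states that a holomorphic $f$ with $|f|\le M$ on $U$ and $|f|\le M'\le M$ on $E^*\cap U$ satisfies
$$|f|\le M\,(M'/M)^{\omega_U}\quad\text{on }U.\tag{3.1}$$

The set $\mathbb C\setminus\Omega$ is the closure of the connected unbounded open set $\mathbb C\setminus\mathcal K$. Consequently every point of $\partial\Omega$ is regular. Also, the components of $\Omega$ and of
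$$U_\eta=\{x:\operatorname{dist}(x,\mathbb C\setminus\Omega)>\eta\}$$
are simply connected. By the minimum principle, so are those of $W_\alpha$. By the maximum principle, each component of $\{\omega_U>\alpha\}$ meets $E^*$ when $\alpha>0$.

A simply connected domain that is symmetric about $\mathbb R$ meets $\mathbb R$ in an interval. Indeed, a path between two of its real points, together with its mirror image, encloses the segment between them.

**Hörmander's theorem** [10, Theorem 4.4.2]. Let $O\subset\mathbb C$ be a bounded domain and let $\psi$ be subharmonic on $O$. If $\int|g|^2e^{-\psi}<\infty$, then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\psi}\le C_O\int|g|^2e^{-\psi}$.

**Schwarz's theorem** [21]. A smooth function on $\mathbb R^q$ that is invariant under a finite orthogonal group is a smooth function of any set of generators of the invariant polynomials.

**The self-consistent equation.** For a measure $\nu$ on $[0,1]$ with mass $1-c_1$ and positive first moment, put
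$$\mu_\nu(z)=\int\frac{\lambda\,d\nu(\lambda)}{z-\lambda},\qquad w_\nu(z)=\frac{(1-c_1+\mu_\nu)(1-c_2+\mu_\nu)}{z\mu_\nu^2}.$$
Define
$$\hat\nu=\frac1n\Big(\sum_i\delta_{\lambda_i}+(n-p-q)\delta_1\Big),\qquad\bar\nu=\mathbb E\hat\nu.$$
These measures are nonnegative, because at least $p+q-n$ of the $\lambda_i$ equal one. The next lemma is a quantitative form of the limiting law studied in [1].

**Lemma 3.1.** Uniformly in $\Sigma$, and locally uniformly in $z\notin[0,1]$,
$$\operatorname{Var}\mu_{\hat\nu}=O(n^{-2}),\qquad \mu_{\bar\nu}=m_{H_n}(w_{\bar\nu})+O(n^{-1}).\tag{3.2}$$
If $H_n\to H$, then $\bar\nu$ converges to a measure $\nu_H$ with positive first moment, $w_{\bar\nu}\to w_H$, and $\mu_{\nu_H}=m_H(w_H)$. The map $w_H$ depends continuously on $(y_1,y_2,H)$. For large $|z|$ it satisfies $|w_H(z)|\ge c|z|$, locally uniformly in these parameters.

## 4. Determinant equation

For a node of type $r\in[0,1)$, set
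$$\Xi_r=\begin{pmatrix}1&\sqrt r\\ \sqrt r&1\end{pmatrix},\qquad N_\zeta=\begin{pmatrix}1&1\\1&\zeta\end{pmatrix},\qquad 
g_r(\zeta)=(\Xi_r\circ N_\zeta)^{-1}=\frac1{\zeta-r}\begin{pmatrix}\zeta&-\sqrt r\\-\sqrt r&1\end{pmatrix}.$$
Nodes of size one have the extra type $\bullet$, with $\Xi_\bullet=g_\bullet=e_1e_1'$. Types are weighted by $\hat H=H+(y_1-y_2)\delta_\bullet$.

Let $v_{r,i}$ be the nonzero columns of $\Xi_r^{1/2}$. A *letter* is a triple $\ell=(r,i,j)$, with matrix
$$A_\ell(\zeta)=\operatorname{diag}(v_{r,i})\,g_r(\zeta)\operatorname{diag}(v_{r,j})\,N_\zeta .$$
Letters carry the product $d\ell$ of $\hat H$ and counting measure. For a word $\mathbf w=\ell_1\cdots\ell_m$, put $A_{\mathbf w}=A_{\ell_1}\cdots A_{\ell_m}$.

For $x,y\notin\operatorname{supp}H$, define an operator on $2\times2$ matrices by
$$\mathcal T_{x,y}X=\int A_\ell(x)XA_\ell(y)'\,d\ell=\int\Xi_r\circ\big[g_r(x)\,(\Xi_r\circ(N_xXN_y))\,g_r(y)\big]d\hat H(r).$$
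The map $\mathcal T_{x,\bar x}$ preserves positive semidefiniteness. Its spectral radius $\varrho(x)$ is therefore an eigenvalue, and
$$\varrho(x)=\lim_{m\to\infty}\Big(\int_{|\mathbf w|=m}\|A_{\mathbf w}(x)\|_{\rm HS}^2\,d\mathbf w\Big)^{1/m}.\tag{4.1}$$
The function $\varrho$ is continuous off $\operatorname{supp}H$ and increases with $\hat H$. By Cauchy–Schwarz, the spectral radius of $\mathcal T_{x,y}$ is at most $\sqrt{\varrho(x)\varrho(y)}$.

Replacing $N_\zeta$ by $DN_\zeta D$ throughout, with $D=\operatorname{diag}(1,\zeta^{-1/2})$, conjugates every letter by $D$. Since $DN_\zeta D\to I$, traces of words are bounded at infinity. The conjugated operator tends to $X\mapsto\int\Xi_r\circ\Xi_r\circ X\,d\hat H$, so $\varrho(\infty)=y_1<1$.

**Lemma 4.1.** As an identity between meromorphic functions,
$$\det(I-\mathcal T_{x,y})=\big[(x-1)m_H(x)\,(y-1)m_H(y)\big]^2\,\frac{\gamma_H(x)-\gamma_H(y)}{x-y}.\tag{4.2}$$

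*Proof.* Put $B_x=\int\Xi_r\circ g_r(x)\,d\hat H$. Direct computation gives
$$M_x:=N_x^{-1}-B_x=\begin{pmatrix}1-y_1+m_H(x)&-m_H(x)\\-m_H(x)&(1-y_2+m_H(x))/x\end{pmatrix}.$$
For diagonal $D_1,D_2$ we have $\mathcal T_{x,y}(N_x^{-1}D_1)=B_xD_1$ and $\mathcal T_{x,y}(D_2N_y^{-1})=D_2B_y$. Hence
$$(I-\mathcal T_{x,y})(N_x^{-1}D_1-D_2N_y^{-1})=M_xD_1-D_2M_y .$$
For symmetric $P,Q$, the linear map $(D_1,D_2)\mapsto PD_1-D_2Q$ has determinant $P_{11}P_{22}Q_{12}^2-P_{12}^2Q_{11}Q_{22}$, up to a fixed sign. Taking determinants proves (4.2). ∎

**Lemma 4.2.** We have $\varrho<1$ on $w_H(\mathbb C\setminus\mathbb R)$, and
$$\Omega\setminus\operatorname{supp}H=\{x\notin\operatorname{supp}H:\varrho(x)>1\}.$$

*Proof.* Let $z\notin\mathbb R$ and $x=w_H(z)$. Then $x\notin\mathbb R$ and $m_H(x)=\mu_{\nu_H}(z)\ne0$. By (4.2) with $y=\bar x$, we get $\varrho(x)\ne1$. Continuity from infinity proves the first claim. The closure of $w_H(\mathbb C\setminus\mathbb R)$ is $\mathbb C\setminus\Omega$, so $\varrho(x)>1$ implies $x\in\Omega$.

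Conversely, suppose $\varrho(x)\le1$. For $t<1$, let $\gamma_t$ and $w_t$ correspond to the parameters $(ty_1,ty_2,tH)$, whose operator is $t\mathcal T$. As $t\uparrow1$, choose $x_t\to x$ with $t\varrho(x_t)<1$ and $z_t:=\gamma_t(x_t)\in\mathbb C\setminus\mathbb R$.

We claim that $x_t=w_t(z_t)$. Otherwise (4.2) would make $1$ an eigenvalue of $t\mathcal T_{x_t,w_t(z_t)}$, whose spectral radius is less than one.

By Lemma 3.1 the $z_t$ are bounded. Along a subsequence, $z_t\to z_0$ and, say, $\operatorname{Im}z_t>0$. Take an arbitrarily small circle around $x$ on which $\gamma_t\to\gamma_H$ uniformly and $|\gamma_H-z_0|\ge2\eta>0$. For $t$ near $1$, the curve $w_t(z_t+is)$, $0\le s\le\eta$, starts inside the circle and cannot cross it. Thus $w_H(z_0+i\eta)$ lies in the closed disc. This shows $x\notin\Omega$. ∎

**Lemma 4.3.**

(i) $\Omega$ contains the atoms of $H$, and every $x\in[0,1)$ with $\int r(x-r)^{-2}dH=\infty$.

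(ii) Under Assumption 1.3, $\partial\Omega\cap\mathbb R$ is finite. Moreover, a compact subset of $\Omega_H$ lies in $\Omega_{H'}$ for every $H'$ of mass $y_2$ that is supported in $\operatorname{supp}H$ and close enough to $H$.

(iii) $\varrho(1)=y_1+y_2$, and every component of $\Omega$ meets $\operatorname{supp}H$.

*Proof.* (i) If $\operatorname{Im}z>0$, then $x=w_H(z)$ satisfies $\operatorname{Im}x>0>\operatorname{Im}m_H(x)$. Thus
$$\int r|x-r|^{-2}dH<|x-1|^{-2}.$$
Fatou's lemma handles every case except an atom at zero. For that case, keeping only the letters of type $0$ gives $\varrho(x)\ge H(\{0\})(1+1/|x|)$.

(ii) At a real boundary point, $\varrho=1$, so $\det(I-\mathcal T_{x,x})=0$. This function is holomorphic off $\operatorname{supp}H$ and nonzero at infinity. It therefore has finitely many zeros on $\partial\Omega$.

Now choose $U_\eta$ containing the compact set and $\operatorname{supp}H$. On $\partial U_\eta$ we have $\varrho_H>1$, and hence $\varrho_{H'}>1$. The images of the two half-planes under $w_{H'}$ are connected, unbounded and disjoint from $\partial U_\eta$. They miss $U_\eta$, so $U_\eta\subset\Omega_{H'}$.

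(iii) The operator $\mathcal T_{1,1}$ has rank one, with eigenvalue $2y_2+(y_1-y_2)$. Along $m=2^j$, (4.1) is a decreasing limit of subharmonic functions. The maximum principle therefore rules out a component of $\Omega$ whose closure misses $\operatorname{supp}H$. Under Assumption 1.3, which we impose for this last assertion, no point of $\operatorname{supp}H$ lies on $\partial\Omega$. ∎

## 5. Upper bound

Let $\Gamma_j$ be ellipses with foci $0$ and $1$ that shrink to $[0,1]$. Let $O_j$ be the interior of the Jordan curve $w_H(\Gamma_j)$. Then $\overline O_{j+1}\subset O_j$ and $\bigcap_jO_j=\mathcal K$.

**Lemma 5.1.** For every neighbourhood $O$ of $\mathcal K$ there are $\delta,C>0$ with the following property. For large $n$ and every bounded holomorphic $f$ on $O$, some estimator $T_f$ satisfies
$$\sup_{\Sigma\in\mathcal P_n(\delta)}\mathbb E\Big|T_f-\sum_if(r_i)\Big|\le C\|f\|_O .$$

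*Proof.* Choose $j$ with $\overline O_j\subset O$. When $w_\nu$ is within a small fixed distance of $w_H$ on $\Gamma_j$, put
$$\Phi(\nu)=qf(0)+\frac n{2\pi i}\oint_{\Gamma_j}\frac{f(w_\nu)-f(0)}{w_\nu}\Big(\frac1{w_\nu-1}-\mu_\nu\Big)\,dw_\nu(z).$$
By Lemma 3.1, $\bar\nu$ is uniformly close to $\nu_H$ for small $\delta$ and large $n$. The residue theorem and (3.2) then give $\Phi(\bar\nu)=\sum_if(r_i)+O(\|f\|_O)$.

Let $\Delta$ be the $C^1(\Gamma_j)$ norm of $\mu_{\hat\nu}-\mu_{\bar\nu}$. Cauchy's formula and (3.2) give $\mathbb E\Delta^2\le Cn^{-2}$. When $\Delta\le c$,
$$|\Phi(\hat\nu)-\Phi(\bar\nu)|\le Cn\|f\|_O\,\Delta .$$
Let $T_f$ be the projection of $\Phi(\hat\nu)$ onto the disc of radius $q\|f\|_O$, and zero when $\Phi(\hat\nu)$ is undefined. Since $\mathbb P(\Delta>c)=O(n^{-2})$, the bound follows. ∎

**Lemma 5.2.** Let $\alpha(\varphi)<\alpha<1$. There is a neighbourhood $O$ of $\mathcal K$ such that, for every $M\ge1$, some holomorphic $f$ on $O$ satisfies
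$$\|f\|_O\le CM^\alpha,\qquad\|f-\varphi\|_E\le CM^{\alpha-1}.$$

*Proof.* Fix $\alpha(\varphi)<\alpha_0<\alpha_1<\alpha_2<\alpha$.

*Step 1: a common extension.* The function $\varphi$ extends to $W_{\alpha_0}$, and also to a neighbourhood $V$ of $E^*$. From $x\in W_{\alpha_1}$, Brownian motion hits $E^*$ before leaving $W_{\alpha_0}$ with probability at least $\alpha_1-\alpha_0$. If $x$ is close enough to $E^*$, it hits $E^*$ before leaving $V$ with probability greater than $1-(\alpha_1-\alpha_0)$.

The component of $V\cap W_{\alpha_0}$ containing such an $x$ therefore meets $E^*$, and the two extensions agree at $x$. Isolated points of $E$ outside $W_{\alpha_0}$ have positive distance from $W_{\alpha_1}$, and near them we extend by constants. Thus $\varphi$ extends to an open set $G\supset E\cup W_{\alpha_1}$.

*Step 2: enlarging the domain.* Put $\omega_j=\omega_{O_j}$, extended by zero. The exit times from $O_j$ decrease to the entrance time into $\mathbb C\setminus\mathcal K$. This equals the exit time from $\Omega$ almost surely, because Brownian motion immediately loops around its starting point and $\mathbb C\setminus\mathcal K$ is connected.

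Since $\partial\Omega\cap E^*$ is finite, $\omega_j\downarrow\omega$ off $E^*$. The compact sets $\{\omega_j\ge\alpha_2\}\setminus G$ thus decrease to the empty set. Fix $j$ for which this set is empty.

*Step 3: approximation.* Let $\chi\in C_c^\infty(G\cap O_j)$ equal one near $E\cup\{\omega_j\ge\alpha_2\}$. Apply Hörmander's theorem on $O_j$ with
$$\psi(x)=-2\omega_j(x)\log M+2\sum_{r\in E\setminus E^*}\log|x-r|.$$
It gives $v$ with $\bar\partial v=\varphi\,\bar\partial\chi$ and $\int|v|^2e^{-\psi}\le CM^{2\alpha_2}$.

The function $v$ is holomorphic near $E$, and integrability forces it to vanish on $E\setminus E^*$. On a fixed neighbourhood of $E^*$ we have $\omega_j\ge1-(\alpha-\alpha_2)$. The mean value inequality gives $\|v\|_{E^*}\le CM^{\alpha-1}$. Take $f=\chi\varphi-v$ and $O=O_{j+1}$. ∎

*Proof of the upper bound in Theorem 1.5.* If $\alpha(\varphi)=1$, take $T=0$. Otherwise use $\operatorname{Re}T_f$, with $f$ from Lemma 5.2 and $M=n$. Its risk is at most $C\|f\|_O+q\|f-\varphi\|_E\le Cn^\alpha$. ∎

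## 6. Lower bound

In this section Theorem 1.4 is granted. Let $H'$ be finitely supported in $[0,b]$. Let $U$ be open and symmetric about $\mathbb R$, with $\overline U\subset\Omega_{H'}$.

For sufficiently small $\delta_0$, set $\lceil(1-\delta_0)nH'(\{h\})\rceil$ of the $r_i$ equal to each atom $h$. The remaining $K\asymp n$ coefficients are called *free*. If $H'$ is close to $H$, $\delta_0$ is small and all values lie in $E$, these models belong to $\mathcal P_n(\delta)$.

**Lemma 6.1.** Let $A\subset U\cap[0,b]$, $x_*\in A$ and $\varphi:A\to\mathbb R$. Suppose that no holomorphic $f$ satisfies
$$\|f\|_U\le M,\qquad\|f-\varphi\|_A\le M/n.\tag{6.1}$$
Then there is a finitely supported signed measure $\sigma=\sigma_+-\sigma_-$ on $A$ with
$$\|\sigma\|\le n,\qquad\int\varphi\,d\sigma\ge M,\qquad\Big|\int f\,d\sigma\Big|\le\|f\|_U\ \text{ for all holomorphic }f.$$
For small $c>0$, draw the free coefficients independently from
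$$\pi_\pm=K^{-1}\big(c\sigma_\pm+(K-c\|\sigma_\pm\|)\delta_{x_*}\big).$$
The two resulting laws of $(\lambda_i)$ are within $Cc+2/n$ in total variation.

*Proof.* By Montel's theorem, (6.1) is already impossible on a finite set $A_0\subset A$. Replacing $f$ by $(f(x)+\overline{f(\bar x)})/2$, we see that $\varphi|_{A_0}$ lies outside the compact convex set
$$\{\operatorname{Re}f|_{A_0}+g:\ \|f\|_U\le M,\ \|g\|_{A_0}\le M/n\}.$$
Separation gives $\sigma$ with
$$\int\varphi\,d\sigma>M\Big(\sup_{\|f\|_U\le1}\Big|\int f\,d\sigma\Big|+\frac{\|\sigma\|}n\Big).$$
Normalize the bracket to one.

We have $K(\pi_+-\pi_-)=c(\sigma-\sigma(A)\delta_{x_*})$ and $|\sigma(A)|\le1$. Change the prior of the free coefficients one at a time, conditioning on all the others. By Theorem 1.4, each change alters the mean of a statistic bounded by one by at most $2Cc/K+2n^{-2}$. Summing over the $K$ changes proves the lemma. ∎

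*Proof of the lower bound in Theorem 1.5.* Assume $\alpha(\varphi)>0$. Fix $\alpha<\alpha(\varphi)$ close to it, and a small $\delta$.

We first choose $H'$ and $U$ so that $\varphi|_{E\cap W}$ has no holomorphic extension to $W=\{\omega_U>\alpha\}$.

- Suppose $\varphi$ is not analytic at some $x_0\in E^*$. Take $H'$ close to $H$, supported in $E$, with an atom at $x_0$. By Lemma 4.3(i), a small disc $U$ around $x_0$ works.
- Otherwise, $\varphi$ does not extend to $W_\alpha$. The sets $\{\omega_{U_\eta}>\alpha\}$ increase to $W_\alpha$, and extensions to them are unique. Hence some $U=U_\eta$ works. Lemma 4.3(ii) provides $H'$.

With $A=E\cap U$ and $M=n^\alpha$, condition (6.1) is impossible for infinitely many $n$. Indeed, suppose it had a solution $f_j$ for $n=2^j$ and all large $j$. Then (3.1) would give
$$|f_{j+1}-f_j|\le C\,2^{j(\alpha-\omega_U)},$$
and the $f_j$ would converge on $W$ to an extension of $\varphi$. Apply Lemma 6.1 for these infinitely many $n$, with $c$ so small that the total variation distance is at most $1/2$.

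It remains to control the fluctuation of the functional under the priors. If $\alpha(\varphi)>1/2$, take $\alpha>1/2$ and $f_0=0$. Otherwise choose $\alpha(\varphi)<\alpha_1<2\alpha$, and let $f_0$ be given by Lemma 5.2 with exponent $\alpha_1$ and $M=\sqrt n$. In both cases $\psi=\varphi-\operatorname{Re}f_0$ satisfies
$$\|f_0\|_U+\sqrt n\,\|\psi\|_E=o(n^\alpha).$$
By Lemma 5.1, $\sum_i\psi(r_i)$ can be estimated with risk $R_n(\varphi,\delta)+o(n^\alpha)$.

Under either prior, $\sum_i\psi(r_i)$ has standard deviation $o(n^\alpha)$. Its two means differ by
$$c\Big(\int\psi\,d\sigma-\sigma(A)\psi(x_*)\Big)\ge(c-o(1))n^\alpha.$$
An estimator with risk $o(n^\alpha)$ would distinguish the two laws with vanishing error, which is impossible. Thus $R_n(\varphi,\delta)\ge c'n^\alpha$ infinitely often. ∎

*Proof of Theorem 2.3.* On $\mathcal P_n(\delta)$ we have $h-o_\delta(1)\le r_1\le b$. The constant estimator $(h+b)/2$ gives the upper bound.

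For the lower bound, fix $h<h+\varepsilon<x<b$ and choose $U=U_\eta\supset[h,x]$. Take $H'$ from Lemma 4.3(ii), and put
$$A=[h,h+\varepsilon]\cup\{x\},\qquad\varphi=\mathbf 1_{\{x\}},\qquad x_*=h.$$
The harmonic measure of $[h,h+\varepsilon]$ in $U$, seen from $x$, exceeds some $\alpha>0$. By (3.1), condition (6.1) with $M=n^\alpha$ is impossible for all large $n$.

Lemma 6.1 gives $\pi_-(\{x\})=0$ and $K\pi_+(\{x\})\ge cn^\alpha$. So $r_1\le h+\varepsilon$ under one prior, while $r_1=x$ with probability tending to one under the other. The Bayes risk is at least $\frac12(x-h-\varepsilon)(1-Cc)-o(1)$. Let $c\to0$, and then $\varepsilon\to0$ and $x\to b$. ∎

## 7. Proof of Theorem 1.4

Now $H$ has finite support. Let $a_r$ be the $\hat H$-mass of type $r$, and discard types of mass zero. Let $a_{\mathbf w}$ be the product of these masses over the letters of $\mathbf w$.

**A normed algebra.** Let $\mathcal A$ consist of the rational functions of $\zeta$ that are bounded at infinity and have poles only at atoms of $H$. A *representation* of $s\in\mathcal A$ of length at most $L$ is an identity
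$$s=\operatorname{tr}P,\qquad P(\zeta)=\sum_{3\le|\mathbf w|\le L}c_{\mathbf w}\sqrt{a_{\mathbf w}}\,A_{\mathbf w}(\zeta),$$
in which the second row of $P$ vanishes identically. Let $\mathcal A_L$ be the finite-dimensional space of such $s$. For a parameter $\kappa\ge1$, give it the norm
$$\|s\|_L=\min\sum_{m=3}^L\kappa^m\Big(\sum_{|\mathbf w|=m}|c_{\mathbf w}|^2\Big)^{1/2},$$
where the minimum is over representations. The trace is multiplicative on matrices with zero second row. Concatenating words therefore gives
$$\|s_1s_2\|_{L_1+L_2}\le\|s_1\|_{L_1}\|s_2\|_{L_2}.\tag{7.1}$$

The letters of type $r$ have the same linear span as the matrices
$$Y^r_{ij}=g_r(\zeta)_{ij}\,e_ie_j'N_\zeta .$$
For $r\in[0,1)$,
$$\operatorname{tr}Y^r_{11}=\frac\zeta{\zeta-r},\qquad\operatorname{tr}Y^r_{12}=\frac{-\sqrt r}{\zeta-r},\qquad\operatorname{tr}(Y^0_{11}Y^0_{22})=\frac1\zeta.\tag{7.2}$$
These functions generate $\mathcal A$, including the constant $1$. Multiplying by $1$ lengthens words that are too short. Hence every $s\in\mathcal A$ has a representation.

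The first lemma says that $1/(\zeta-x)$ almost belongs to this algebra when $x\in\Omega$. Fix $\eta$ with $\overline U\subset U_\eta$.

**Lemma 7.1.** There are $\kappa>1$, $\theta<1$ and $C$ such that, for every $m\ge1$ and some $L\le Cm$, there is a holomorphic map $R:U_\eta\to\mathcal A_L$ with $\|R(x)\|_L\le C$ and
$$\frac1{\zeta-x}-R(x)=s_1+\frac{s_2}{\zeta-x},\qquad\|s_1\|_L+\|s_2\|_L\le C\theta^m.$$
Here $s_1,s_2\in\mathcal A_L$ depend on $x$.

**Spectral coordinates.** We have
$$\det(\Sigma\circ N_\zeta)=\det\Sigma_{xx}\det\Sigma_{yy}\prod_{i=1}^q(\zeta-r_i).\tag{7.3}$$
Write $[s]\in\mathbb C^q$ for the coefficients of $\zeta^{-1},\dots,\zeta^{-q}$ in the expansion of $s$ at infinity. Put
$$\Pi(\Sigma)=\Big[\sum_i\log(1-r_i/\zeta)\Big].$$
Its coordinates are multiples of the first $q$ power sums of the $r_i$.

The function $f(\Sigma)=\mathbb E_\Sigma T$ is smooth in the canonical correlations and invariant under their signed permutations. Apply Schwarz's theorem after an invariant cutoff. This gives a smooth $\tilde f$ with $f=\tilde f(\Pi)$ near every $\Sigma$ with $r_1\le b$.

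Let $\Sigma_x$ be the model of Theorem 1.4. Define complex multilinear forms by
$$D_x^k(s_1,\dots,s_k)=\nabla^k\tilde f(\Pi(\Sigma_x))\big([s_1],\dots,[s_k]\big).$$
The chain rule gives
$$\partial_xD_x^k(s_1,\dots,s_k)=-D_x^{k+1}\Big(s_1,\dots,s_k,\frac1{\zeta-x}\Big).\tag{7.4}$$

**Lemma 7.2.** For every $\kappa>1$ there are $\delta_0,C>0$ such that, for large $n$, all $k,L\le(\log n)^2$ and all $s_j\in\mathcal A_L$,
$$|D_x^k(s_1,\dots,s_k)|\le C^k\sqrt{k!}\prod_{j=1}^k\|s_j\|_L\qquad(0\le x\le b),$$
$$\Big|D_x^{k+1}\Big(s_1,\dots,s_k,\frac{s_0}{\zeta-x}\Big)\Big|\le C^{k+1}\sqrt{\frac{(k+1)!\,n}x}\prod_{j=0}^k\|s_j\|_L\qquad(0<x\le b).$$

*Proof of Theorem 1.4, given Lemmas 7.1 and 7.2.* The set $\overline U$ meets finitely many components of $U_\eta$. On those that miss $[0,b]$, take $F=0$.

Any other component is simply connected and meets $[0,b]$ in an interval $I$. Fix $x_0\in I$ and put $\Lambda(y)=-\int_{x_0}^yR$. Its norm is bounded by a constant on $I$ and on the part of $\overline U$ in this component. With $k_0=\lceil\log n\rceil$, define
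$$F(y)=\sum_{k=0}^{k_0}\frac1{k!}D_{x_0}^k\big(\Lambda(y),\dots,\Lambda(y)\big).$$
This function is holomorphic, and on $U$ it is bounded by $\sum_kC^k/\sqrt{k!}$.

For $x,y\in I$, put $\Delta=\Lambda(y)-\Lambda(x)$ and
$$\Psi(x)=\sum_{k=0}^{k_0}\frac1{k!}D_x^k(\Delta,\dots,\Delta).$$
Then $\Psi(x_0)=F(y)$ and $\Psi(y)=\mathbb E_yT$. By (7.4),
$$\Psi'(x)=\sum_{k<k_0}\frac1{k!}D_x^{k+1}\Big(\Delta,\dots,\Delta,R(x)-\frac1{\zeta-x}\Big)-\frac1{k_0!}D_x^{k_0+1}\Big(\Delta,\dots,\Delta,\frac1{\zeta-x}\Big).$$
The two lemmas give
$$|\Psi'(x)|\le C\sqrt{n/x}\,\Big(\theta^m+\frac{C^{k_0}}{\sqrt{k_0!}}\Big).$$
Take $m$ to be a large multiple of $\log n$. Integrating over $I$ gives $|\mathbb E_yT-F(y)|\le n^{-2}$. ∎

## 8. Proofs of Lemmas 7.1 and 7.2

### 8.1. Proof of Lemma 7.1

*Step 1: functions that exceed their norm.* Take $\kappa=1$ for now. Let $x\in\Omega$ not be an atom. We claim that
$$Z_m:=\sum_{|\mathbf w|=m}a_{\mathbf w}|A_{\mathbf w}(x)_{11}|^2\longrightarrow\infty.\tag{$*$}$$

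Suppose first that $x\ne0$ or $y_1>y_2$. Then some type has $g_r(x)_{11}\ne0$, so $e_1'Y^r_{11}$ is a nonzero multiple of $(1,1)$. For a type of size two, $g_r(x)$ is invertible, and at $\zeta=x$ we have
$$(1,1)Y^r_{ij}=g_r(x)_{ij}\,e_j'N_x,\qquad Y^r_{ij}e_1=g_r(x)_{ij}\,e_i .$$
Thus each entry of $N_xA_{\mathbf w}(x)$ is a fixed linear combination of the numbers $A_{\ell_1\ell_2\mathbf w\ell_3}(x)_{11}$. Every letter ends with the factor $N_x$, so
$$Z_{m+2}\ge c\sum_{|\mathbf w|=m}a_{\mathbf w}\|A_{\mathbf w}(x)\|_{\rm HS}^2.$$
This tends to infinity by (4.1) and Lemma 4.2.

In the remaining case, $x=0$ and $y_1=y_2$. All letters are then lower triangular, and both diagonal entries have weighted square sum $\int r^{-1}dH$. Hence $Z_m=\varrho(0)^m\to\infty$. This proves $(*)$.

Now put
$$s(\zeta)=\sum_{|\mathbf w|=m}a_{\mathbf w}\,\overline{A_{\mathbf w}(x)_{11}}\;\operatorname{tr}\big(e_1e_1'A_{\mathbf w}(\zeta)\big).$$
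Left multiplication by $e_1e_1'$ preserves the span of the letters and changes only the first letter of a word. Therefore $\|s\|_m\le CZ_m^{1/2}$, with $C$ independent of $m$, while $s(x)=Z_m$. For large $m$ we obtain $|s(x)|>\|s\|_m$. Near an atom $h$, the function $s=1/(\zeta-h)$ has the same property.

By compactness, finitely many discs $V_j$ cover $\overline U_\eta$, with functions $s^{(j)}\in\mathcal A_{L_0}$ such that $1/s^{(j)}$ is holomorphic near $\overline V_j$ and
$$\|s^{(j)}\|_{L_0}\le\theta\,|s^{(j)}(x)|\qquad(x\in V_j)$$
for some $\theta<1$. After increasing $\theta$ slightly, this remains true for some $\kappa>1$.

*Step 2: local approximations.* For $x\in V_j$, put
$$\beta_j=\Big(\frac{s^{(j)}(\zeta)}{s^{(j)}(x)}\Big)^m,\qquad 
R_j(x)=\frac{1-\beta_j}{\zeta-x}=\frac{1-s^{(j)}(\zeta)/s^{(j)}(x)}{\zeta-x}\sum_{i<m}\Big(\frac{s^{(j)}(\zeta)}{s^{(j)}(x)}\Big)^i .$$
The factor before the sum is holomorphic in $x$, with values in a fixed finite-dimensional subspace of $\mathcal A$. By (7.1), for some $L\le Cm$,
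$$\|R_j\|_L\le C,\qquad\|\beta_j\|_L\le\theta^m.$$
On overlaps, $R_i-R_j=\beta_jR_i-\beta_iR_j$. After doubling $L$, this has norm at most $C\theta^m$.

*Step 3: gluing.* Let $\chi_j$ be a smooth partition of unity near $\overline U_\eta$, subordinate to the $V_j$, and put $R^0=\sum_j\chi_jR_j$. Since $\sum_j\bar\partial\chi_j=0$, we have $\|\bar\partial R^0\|_L\le C\theta^m$ on $U_\eta$. The function
$$R(x)=R^0(x)-\frac1\pi\int_{U_\eta}\frac{\bar\partial R^0(y)}{x-y}\,d^2y$$
is holomorphic on $U_\eta$, and $\|R-R_j\|_L\le C\theta^m$ on $U_\eta\cap V_j$. Finally,
$$\frac1{\zeta-x}-R=(R_j-R)+\frac{\beta_j}{\zeta-x}.\qquad∎$$

### 8.2. Proof of Lemma 7.2

*Step 1: a Bessel inequality.* Perturb $\Sigma=\Sigma_x$ to $\Sigma^{1/2}(I+t)\Sigma^{1/2}$, with $t$ symmetric. An *edge* is a pair $\{u,v\}$ of distinct coordinates. For a set $\mathcal E$ of $M$ edges, let $\partial_{\mathcal E}$ be the mixed derivative at $t=0$ in the corresponding variables $t_{uv}=t_{vu}$. We claim that
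$$\sum_{|\mathcal E|=M}|\partial_{\mathcal E}f|^2\le(n+2M)^M.\tag{8.1}$$

Let $\xi_{ui}$, $i\le n$, be the whitened observations. Their density satisfies the heat equation $\partial/\partial t_{uv}=\sum_i\partial^2/\partial\xi_{ui}\partial\xi_{vi}$. Hence $\partial_{\mathcal E}f=\mathbb E[Th_{\mathcal E}]$, where $h_{\mathcal E}$ is the Wick product
$$h_{\mathcal E}=\ :\!\prod_{\{u,v\}\in\mathcal E}\sum_{i=1}^n\xi_{ui}\xi_{vi}\!:\,.$$

By Wick's formula, $\mathbb E[h_{\mathcal E}h_{\mathcal E'}]$ is a sum over the coordinate-preserving bijections between the half-edges of $\mathcal E$ and those of $\mathcal E'$. Such a bijection pulls $\mathcal E'$ back to a perfect matching of the half-edges of $\mathcal E$. This matching determines both $\mathcal E'$ and the bijection. Its contribution is $n$ raised to the number of loops it forms with $\mathcal E$.

The Gram matrix of the $h_{\mathcal E}$ therefore has nonnegative entries. Its row sums are at most the sum over all matchings, which is $n(n+2)\cdots(n+2M-2)$. This bounds its norm, and (8.1) follows from $\mathbb ET^2\le1$.

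*Step 2: derivatives along cycles.* Take words $\mathbf w_1,\dots,\mathbf w_k$ of lengths $m_j\ge3$, and put $M=\sum_jm_j$. Assign to each letter a node of its type among the fixed nodes, using $M$ distinct nodes.

Within each word, join the nodes cyclically. For consecutive letters $(r,i,j)$ and $(r',i',j')$, the edge runs from coordinate $j$ of the first node to coordinate $i'$ of the second. This edge perturbs $\Sigma\circ N_\zeta$ by the off-diagonal block $\operatorname{diag}(v_{r,j})N_\zeta\operatorname{diag}(v_{r',i'})$ and its transpose. Call the resulting edge set $\mathcal E$.

For nonempty $\mathcal B\subset\mathcal E$, the derivative $\partial_{\mathcal B}\log\det(\Sigma\circ N_\zeta)$ is a sum over closed walks on the nodes that use each edge of $\mathcal B$ once. It vanishes unless $\mathcal B$ is one entire cycle. For the $j$th cycle, the two orientations give
$$2(-1)^{m_j-1}\operatorname{tr}A_{\mathbf w_j}(\zeta).$$
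By (7.3), only one partition of $\mathcal E$ survives in the chain rule for $f=\tilde f(\Pi)$. Thus
$$|\partial_{\mathcal E}f|=2^k\,\big|D_x^k(\operatorname{tr}A_{\mathbf w_1},\dots,\operatorname{tr}A_{\mathbf w_k})\big|.\tag{8.2}$$

*Step 3: counting.* Choose $\delta_0$ with $1-\delta_0>1/\kappa$. Since $M=o(n)$, a tuple of words admits at least
$$\big((n+2M)/\kappa\big)^M\prod_ja_{\mathbf w_j}$$
assignments. For fixed lengths, an edge set arises from at most $k!\prod_j(2m_j)$ choices of words and assignments. These correspond to ordering, rooting and orienting its cycles. Combining (8.1) and (8.2),
$$\sum_{|\mathbf w_j|=m_j}\Big(\prod_ja_{\mathbf w_j}\Big)\big|D_x^k(\operatorname{tr}A_{\mathbf w_1},\dots,\operatorname{tr}A_{\mathbf w_k})\big|^2\le k!\prod_j2m_j\kappa^{m_j}\le C^{2k}k!\,\kappa^{2M}.\tag{8.3}$$
Insert representations of the $s_j$, apply Cauchy–Schwarz, and sum over the lengths. This proves the first bound.

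For the second bound, let $P$ represent $s_0$. By (7.2),
$$\frac{s_0}{\zeta-x}=-x^{-1/2}\operatorname{tr}(Y^x_{12}P).$$
The matrix $Y^x_{12}$ is a combination of letters of type $x$, with bounded coefficients because $x\le b$. Repeat the count with one such letter at the start of the last word, give it weight one, and assign it to the variable node. It has only one possible assignment, so (8.3), with $k+1$ words, acquires a factor at most $n+2M$. This gives the second bound. ∎

## Appendix: Proofs of Proposition 1.2 and Lemma 3.1

Let $P_x,P_y$ be the projections onto the row spaces of the two data matrices. Under Assumption 1.1, every fixed moment of $\|S\|$, $\|S_{xx}^{-1}\|$ and $\|S_{yy}^{-1}\|$ is bounded for large $n$, by standard Wishart estimates.

*Step 1: the variance.* Up to a deterministic term,
$$\mu_{\hat\nu}(z)=\frac zn\operatorname{tr}(z-P_xP_yP_x)^{-1}.$$
Its gradient in the underlying standard Gaussian variables has norm at most $Cn^{-1}(\|S_{xx}^{-1}\|+\|S_{yy}^{-1}\|)^{1/2}$. The Gaussian Poincaré inequality gives the first part of (3.2).

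*Step 2: nondegeneracy.* We have $n\int\lambda\,d\hat\nu=\operatorname{tr}P_x^\perp P_y^\perp$. Let $P$ be the projection associated with the first $q$ coordinates of $\mathbf x$.

A standard Gaussian pair with nonnegative correlation is conditionally i.i.d. given a common factor. So $P^\perp$ and $P_y^\perp$ are conditionally i.i.d. given these factors. Their conditional mean has trace $n-q$, which gives $\mathbb E\operatorname{tr}P^\perp P_y^\perp\ge(n-q)^2/n$. Also $\mathbb E[P_x^\perp\mid P,P_y]=\frac{n-p}{n-q}P^\perp$. Hence
$$\int\lambda\,d\bar\nu\ge(1-c_1)(1-c_2).\tag{A.1}$$

Let $\nu$ have mass $1-c_1$ and positive first moment, and let $z\notin[0,1]$. Neither $\mu_\nu$ nor $1-c_1+\mu_\nu=z\int(z-\lambda)^{-1}d\nu$ vanishes. We check that $w_\nu(z)\notin[0,1]$.

If $z>1$, then $\mu_\nu\le(1-c_1)/(z-1)$, so $w_\nu\ge z$. Otherwise write $z=\tau^2$ with $\operatorname{Im}\tau>0$. Let $G_i$ be the Cauchy transform of the law of $\pm\sqrt\lambda$, where $\lambda$ has law $(\nu+(c_1-c_i)\delta_0)/(1-c_i)$. Then
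$$\frac1{w_\nu(z)}=\prod_{i=1}^2\Big(\tau-\frac1{G_i(\tau)}\Big).$$
By Cauchy–Schwarz, both factors have negative imaginary part. Their product is therefore not in $[0,\infty)$.

By (A.1) and weak compactness, these nonvanishing statements hold uniformly for $\nu=\bar\nu$, on compact sets of $z$.

*Step 3: integration by parts.* Put $J=N_z$ and $\mathcal R=(S\circ J)^{-1}$, so that $\|\mathcal R\|\le C(\|S_{xx}^{-1}\|+\|S_{yy}^{-1}\|)$. Let $I_1,I_2$ be the coordinate projections onto the two blocks, and put $Q_{ab}=n^{-1}\operatorname{tr}(I_a\mathcal RI_bS)$. In sample canonical coordinates,
$$Q=\begin{pmatrix}c_1+g&-g\\-g&(c_2+g)/z\end{pmatrix},\qquad g=\frac1n\sum_i\frac{\lambda_i}{z-\lambda_i}.$$
Gaussian integration by parts gives
$$\mathbb E[SI_b\mathcal R]=\mathbb E\Big[\Sigma I_b\mathcal R-\sum_{c,d}J_{cd}\Big(Q_{bc}\,\Sigma I_d\mathcal R+\frac1n\Sigma I_c\mathcal RI_bSI_d\mathcal R\Big)\Big].$$
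By Step 1, with $\bar Q=\mathbb EQ$,
$$\mathbb E[SI_b\mathcal R]=\sum_d(I-\bar QJ)_{bd}\,\Sigma I_d\,\mathbb E\mathcal R+O(n^{-1})\tag{A.2}$$
in operator norm.

Write $\mu=\mu_{\bar\nu}$ and $w=w_{\bar\nu}$. Then
$$V:=J-J\bar QJ=(z-1)\begin{pmatrix}(1-c_1+\mu)/z&\mu\\\mu&1-c_2+\mu\end{pmatrix},\qquad\frac{V_{11}V_{22}}{V_{12}^2}=w.$$
The blocks of $\Sigma\circ V$ have determinants $V_{11}$ or $V_{12}^2(w-r_i)$. By Step 2, both $\Sigma\circ V$ and $V$ have bounded inverses.

Multiply (A.2) by $J_{ab}I_a$ and sum over $a,b$. This gives $\mathbb E\mathcal R=(\Sigma\circ V)^{-1}+O(n^{-1})$. Taking normalized block traces in (A.2) instead gives
$$\bar Q=(I-\bar QJ)B+O(n^{-1}),\qquad B_{ab}=\frac1n\operatorname{tr}\big(I_a(\Sigma\circ V)^{-1}I_b\Sigma\big).$$
Equivalently, $V^{-1}=J^{-1}+B+O(n^{-1})$. Multiplying the $(1,2)$ entry by $-V_{12}$ yields
$$\frac1{w-1}=\mu+\frac1n\sum_i\frac{r_i}{w-r_i}+O(n^{-1}),$$
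which completes (3.2).

*Step 4: the limit.* Suppose $H_n\to H$. Every limit point $\nu$ of $\bar\nu$ satisfies $\mu_\nu=m_H(w_\nu)$, and hence $\gamma_H(w_\nu(z))=z$. So $w_\nu$ is injective, and by Step 2 it avoids $[0,1]$. The bound $|\mu_\nu|\le1/(|z|-1)$ gives $|w_\nu|\ge c|z|$ for large $|z|$.

Since $\gamma_H$ has a simple pole at infinity, it has only one inverse branch there. This determines $w_\nu$, then $\mu_\nu$, and then $\nu$. The same compactness and uniqueness argument, using (A.1), gives continuity in $(y_1,y_2,H)$. ∎
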